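# Complete two-person bargaining is Nash-solvable whenever deals always exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be finite sets of sizes $m,n\ge 2$, with no order on either. Alice selects a mapping $x:A\to B$ from a set $X$, and Bob selects a mapping $y:B\to A$ from a set $Y$. A *deal* is a pair $(a,b)$ with $x(a)=b$ and $y(b)=a$. Gurvich and Koshevoy proved Nash-solvability when $X$ and $Y$ consist of the monotone mappings between two chains. We ask what else can replace monotonicity.

Call $X$ *complete* if every multiset of $m$ elements of $B$ is the multiset of values of some $x\in X$, and similarly for $Y$. We prove that if both sets are complete and every pair of strategies has a deal, then a Nash equilibrium in pure strategies exists for all utilities. Such pairs $(X,Y)$ are in bijection with the triangulations of the product of simplices $\Delta^{m-1}\times\Delta^{n-1}$. Moreover, if $X$ is complete and deals always exist, then $|Y|\le\binom{m+n-1}{n}$, with equality exactly for these pairs.

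Three or more players who exchange along a cycle, and have at least two items each, behave differently. For them, completeness and the existence of deals force monotonicity, and no choice of strategy sets that guarantees deals and contains the constant mappings is Nash-solvable.

## 1. Introduction

### 1.1. Main results

Alice owns a set $A$ of $m\ge2$ items and Bob owns a set $B$ of $n\ge2$ items. They will exchange one item for one item, so the set of outcomes is $O=A\times B$. A strategy $x:A\to B$ names the item that Alice asks for each of her own, and a strategy $y:B\to A$ does the same for Bob. We identify strategies with their graphs,
$$x=\{(a,x(a))\mid a\in A\}\subseteq O,\qquad y=\{(y(b),b)\mid b\in B\}\subseteq O.$$
The set of deals is then $G(x,y)=x\cap y$.

A pair $(X,Y)$ of non-empty sets of strategies is called a *scheme* if $G(x,y)\neq\emptyset$ for all $x\in X$ and $y\in Y$. Any selection $g(x,y)\in G(x,y)$ is a *game form* of the scheme; we write $g\in G$. The scheme is *Nash-solvable* (NS) if, for every $g\in G$ and all utilities $u_A,u_B:O\to\mathbb R$, the game $(g,u)$ has a Nash equilibrium (NE) in pure strategies.

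Gurvich and Koshevoy [GK17] ordered $A$ and $B$ linearly and allowed exactly the non-decreasing mappings, which we call *monotone*. They used the orders twice: to show that deals exist, and to show that the scheme is NS. We ask whether the orders are needed for the second step, and which other rules can take the place of monotonicity.

We keep just one feature of their model. The *demand* of $x$ is the vector $d(x)=(|x^{-1}(b)|)_{b\in B}$. It records how often Alice asks for each item, but not what she offers in return. Call $X$ *complete* if every non-negative integer vector indexed by $B$ with sum $m$ is the demand of some $x\in X$. Define completeness of $Y$ symmetrically, and call a scheme complete if both sets are. Thus, the rules of a complete scheme may restrict how a demand is arranged, but they forbid no demand.

Monotone bargaining is complete, since each demand belongs to exactly one monotone mapping. The number of possible demands of Bob is
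$$N=\binom{m+n-1}{n}.$$

We prove the following.

- Every complete two-person scheme is NS (Theorem 2).
- In any scheme with $X$ complete, $|Y|\le N$, and equality holds if and only if $Y$ is complete. The complete schemes correspond bijectively to the triangulations of $\Delta^{m-1}\times\Delta^{n-1}$ (Theorem 3).
- If $k\ge3$ players exchange along a cycle and each has at least two items, then every complete scheme is monotone bargaining for suitable orders (Theorem 4).
- For such $k\ge3$ players, no scheme containing all constant strategies is NS (Theorem 5). In [GK17] this was shown for three players with two items each and monotone strategies.

For two players, Nash-solvability is equivalent to the duality of two hypergraphs [Gur75], [Gur88]. For monotone mappings this duality also appears in commutative algebra [FGH17], and the pairs of posets for which it holds were determined in [HQS16]. Algorithms for monotone bargaining were developed further in [GN21].

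Duality theorems for a *given* triangulation are known in tropical geometry; see Loho [Loh20], and [DJS12] for the corresponding ideals in the regular case. Our contribution is that no such structure has to be assumed: both the duality and the triangulation follow from completeness and the existence of deals.

This also gives a new axiom system for triangulations of a product of two simplices. The earlier ones [AB07], [GNP24], [Yao25] postulate the absence of long alternating cycles, or local exchange rules, or both. Loho and Smith [LS20] showed that a complete set $X$ with no long alternating cycles between its members need not come from a triangulation. We postulate only that two complete families are cross-intersecting. The last step of our proof relies on the trianguloid theorem of Galashin, Nenashev, and Postnikov [GNP24].

Section 2 derives the main properties of complete schemes by a polynomial argument. Section 3 translates them into Nash-solvability, Section 4 contains the classification, and Section 5 treats three or more players.

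### 1.2. Examples

We write a mapping as the word of its values.

**A complete scheme that is not monotone.** Let $A=B=\{1,2,3\}$, and let $X=Y$ consist of the ten idempotent mappings
$$111,\ 222,\ 333,\ 121,\ 122,\ 113,\ 133,\ 223,\ 323,\ 123.$$
All ten demands occur. A constant mapping has a deal with every mapping. Two non-constant idempotents fix at least two points each, so they fix a common point $i$, and $(i,i)$ is a deal. Hence the scheme is complete, and therefore NS.

No orders make it monotone. Indeed, $123$ forces the two orders to coincide, say $p<q<r$. Then the idempotent that fixes $q,r$ and sends $p$ to $r$ is not monotone.

**Completeness of one set is not enough.** Let $m=2$, $n=3$, and $X=\{11,22,33,12,23,31\}$. A mapping $y$ has a deal with every member of $X$ only if $y(1)\le y(2)\le y(3)\le y(1)$. So let $Y$ consist of the two constants. If Alice wins at $(1,2)$ and $(2,1)$, and Bob wins at all other outcomes, then neither player has a winning strategy. Thus there is no NE.

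**Completeness is not necessary.** Give Alice only the constants and Bob all mappings. This is a game of perfect information in which Alice moves first, so it is NS. We do not classify all NS schemes.

### 1.3. Interpretation

Let $w_{ab}$ measure how well the items $a$ and $b$ suit each other. Alice attaches a penalty $p_b$ to each item of Bob, and for $a$ she asks the item maximizing $w_{ab}-p_b$. Bob does the same with penalties $q_a$. Penalties that produce ties are excluded. A pair maximizing $w_{ab}-p_b-q_a$ is a deal, so we obtain a scheme.

For generic $w$, these are the schemes of the *regular* triangulations; see [DS04]. The choice $w_{ij}=ij$ gives the staircase triangulation and monotone bargaining. The utilities need not be related to $w$ in any way.

We make no claim about efficient algorithms. Already for these schemes, deciding whether Alice can enforce a set of outcomes amounts to solving tropical linear inequalities, a problem equivalent to mean payoff games [AGG12].

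## 2. Main properties of complete bargaining

Throughout this section, $(X,Y)$ is a scheme and $X$ is complete.

Let $R=\mathbb Q[z_{ab}\mid (a,b)\in O]$. For $W\subseteq O$, put $z^W=\prod_{(a,b)\in W}z_{ab}$, and let $I$ be the ideal generated by the monomials $z^x$, $x\in X$. Then $z^W\in I$ if and only if $W$ contains some $x\in X$.

Fix $a_0\in A$ and change variables:
$$s_b=z_{a_0b},\qquad \ell_{ab}=z_{ab}-s_b .$$
Here $\ell_{a_0b}=0$, and $R$ is the polynomial ring in the $s_b$ and the remaining $\ell_{ab}$. Let $V\subseteq R$ consist of the polynomials whose total degree in the variables $s$ is less than $m$. We write $|\alpha|$ for the sum of the coordinates of a vector $\alpha$. The monomials $s^\alpha$ with $|\alpha|<m$ form a basis of $V$ over $\mathbb Q[\ell]$, and there are exactly $N$ of them.

**Proposition 1.** $R=I+V$.

*Proof.* For $x\in X$, the polynomial $z^x=\prod_a(s_{x(a)}+\ell_{a,x(a)})$ equals $s^{d(x)}$ plus terms of smaller degree in $s$. Consider a monomial $s^\alpha\ell^\beta$ with $|\alpha|\ge m$. By completeness, some $x\in X$ has $d(x)\le\alpha$ coordinatewise. Subtracting $s^{\alpha-d(x)}\ell^\beta z^x\in I$ leaves only terms of degree less than $|\alpha|$ in $s$. Induction on $|\alpha|$ finishes the proof. $\Box$

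For $y\in Y$, let $\pi_y:R\to\mathbb Q[\ell]$ be the substitution $s_b\mapsto-\ell_{y(b),b}$, which leaves the variables $\ell$ unchanged. Then $\pi_y(z_{ab})=\ell_{ab}-\ell_{y(b),b}$, and this vanishes exactly when $y(b)=a$. Hence
$$\pi_y(z^W)=0\iff W\cap y\ne\emptyset. \tag{1}$$
In particular, the existence of deals says that every $\pi_y$ vanishes on $I$.

**Proposition 2.** We have $|Y|\le N$. If $|Y|=N$, then
$$I\cap V=\{0\}\qquad\text{and}\qquad I=\bigcap_{y\in Y}\ker\pi_y .$$

*Proof.* Let $M$ be the $|Y|\times N$ matrix with entries $\pi_y(s^\alpha)$, where $y\in Y$ and $|\alpha|<m$. We regard it as a matrix over the field $\mathbb Q(\ell)$.

Fix $y\in Y$. The set $O\setminus y$ meets every member of $Y$ except $y$. By Proposition 1, $z^{O\setminus y}$ is congruent modulo $I$ to some $\sum_\alpha\gamma_\alpha s^\alpha\in V$ with $\gamma_\alpha\in\mathbb Q[\ell]$. By (1), the vector $M\gamma$ is non-zero in coordinate $y$ and zero in all others. Since $y$ was arbitrary, $M$ has rank $|Y|$. Thus $|Y|\le N$.

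If $|Y|=N$, then $M$ is non-singular, so $0$ is the only element of $V$ on which all $\pi_y$ vanish. This gives $I\cap V=\{0\}$. Now suppose that all $\pi_y$ vanish on $F\in R$, and write $F=F'+F''$ with $F'\in I$ and $F''\in V$. Then all $\pi_y$ vanish on $F''$, so $F''=0$ and $F\in I$. $\Box$

Call a scheme *extremal* if $X$ is complete and $|Y|=N$. A complete set $Y$ has at least $N$ members. Therefore, by Proposition 2, **every complete scheme is extremal**.

**Theorem 1.** In an extremal scheme, every set $W\subseteq O$ that meets all $y\in Y$ contains some $x\in X$.

*Proof.* By (1), all $\pi_y$ vanish on $z^W$. By Proposition 2, $z^W\in I$. $\Box$

The equality $I\cap V=\{0\}$ also controls the local structure of $X$.

**Proposition 3.** In an extremal scheme, every demand $d$ belongs to exactly one strategy $x_d\in X$.

*Proof.* If $d(x)=d(x')$, then $z^x-z^{x'}\in I\cap V$, and so $x=x'$. $\Box$

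Let $c$ be a non-negative integer vector indexed by $B$, with $|c|=m+1$ and support $S$. For $b\in S$, write $x^b=x_{c-e_b}$, where $e_b$ is a unit vector. Define a graph $H_c$ on the vertex set $S$ by joining $b$ and $b'$ when the mappings $x^b$ and $x^{b'}$ differ at exactly one item of $A$.

**Proposition 4.** In an extremal scheme, every graph $H_c$ is connected.

*Proof.* View subsets of $O$ as $0/1$ matrices with rows $A$ and columns $B$, and let $E_{ab}$ be the matrix units. Put
$$Q_b=\{x^b+E_{ab}\mid a\in A\},\qquad Q(S')=\bigcup_{b\in S'}Q_b\quad\text{for }S'\subseteq S .$$
Each $T\in Q(S)$ is a non-negative integer matrix with column sums $c$, and the monomial $z^T=\prod z_{ab}^{T_{ab}}$ lies in $I$.

We claim that the set $Q(S)$ is affinely independent. Expanding $z^T$, we get
$$z^T\equiv s^c+\sum_{a\in A,\ b\in S}T_{ab}\,\ell_{ab}\,s^{c-e_b}\pmod V .$$
Suppose that $\sum_T\gamma_T=0$ and $\sum_T\gamma_TT=0$, with rational $\gamma_T$. Then $\sum_T\gamma_Tz^T$ lies in $I\cap V=\{0\}$. The monomials $z^T$ are distinct, so all $\gamma_T$ vanish, as claimed.

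The matrices that have column sums $c$ and vanish outside the columns $S$ form an affine space of dimension $(m-1)|S|$. Hence
$$|Q(S)|\le (m-1)|S|+1 .$$
On the other hand, the differences of points of $Q_b$ span a space of dimension $m-1$ supported in column $b$. So for every non-empty $S'\subseteq S$,
$$|Q(S')|\ge(m-1)|S'|+1 .$$

Consequently, for any partition of $S$ into two non-empty parts $S'$ and $S''$, the sets $Q(S')$ and $Q(S'')$ intersect. That is, $x^b+E_{ab}=x^{b'}+E_{a'b'}$ for some $b\in S'$, $b'\in S''$, and $a,a'\in A$. Comparing row sums gives $a=a'$. Thus $x^b$ and $x^{b'}$ differ exactly at $a$, and $H_c$ has an edge between $S'$ and $S''$. $\Box$

**Remark 1.** Proposition 2 is an instance of a standard principle: a module over a domain is free if its rank equals the size of a finite generating set. In algebraic terms, for an extremal scheme $I$ is a polarization of $(s_b\mid b\in B)^m$. Connectivity of $H_c$ is the spanning tree condition found for such polarizations by Almousa, Fløystad, and Lohne [AFL22]. We gave a direct proof for the case needed here.

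## 3. Tightness and Nash-solvability

Two families of subsets of $O$ are *dual* if every member of the first meets every member of the second, and every set that meets all members of the second contains a member of the first. A game form $g$ is *tight* if the families
$$\{g(x,Y)\mid x\in X\}\quad\text{and}\quad\{g(X,y)\mid y\in Y\}$$
are dual. Gurvich [Gur75], [Gur88] proved that a two-person game form is NS if and only if it is tight. We use the following form of this result, proved in [GK17, Section 3.3]; see also [GN21].

> If $X$ and $Y$ are dual families of subsets of $O$, then for any $u_A,u_B:O\to\mathbb R$ there are $x\in X$, $y\in Y$, and $o\in O$ such that $x\cap y=\{o\}$, the outcome $o$ maximizes $u_A$ on $y$, and $o$ maximizes $u_B$ on $x$.

**Theorem 2.** Every game form of a complete two-person scheme is tight and NS. Moreover, for any utilities there is a pair $(x,y)$ that has a unique deal and is a NE for all $g\in G$ simultaneously.

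*Proof.* A complete set contains all constant mappings. Against the constant $y\equiv a$, a strategy $x$ has the unique deal $(a,x(a))$. Hence $g(x,Y)=x$ for every $g\in G$, and similarly $g(X,y)=y$. The families $X$ and $Y$ are dual by Theorem 1, so $g$ is tight.

Take $x,y,o$ as in the quoted statement. Then $g(x,y)=o$ for all $g\in G$. A deviation of Alice leads to an outcome in $y$, and a deviation of Bob leads to an outcome in $x$. So neither player gains. $\Box$

The bound $N$ is a sharp threshold. Delete one non-constant strategy $y$ from a complete scheme. Then $O\setminus y$ meets all remaining strategies of Bob and contains no strategy of Alice, so Nash-solvability is lost.

The same algebra shows that, under random payoffs, no complete scheme favors Alice more than another.

**Proposition 5.** Consider a zero-sum game on a complete scheme in which the $mn$ payoffs of Alice are independent and identically distributed. Its value is distributed as the $m$-th largest of $m+n-1$ independent payoffs with the same distribution. For payoffs uniform on $[0,1]$, its mean is $n/(m+n)$.

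*Proof.* We have $R=I\oplus V$, and both summands are graded by total degree. Counting the monomials in $z$ outside $I$ by their supports, and the monomials in $s,\ell$ inside $V$, we obtain
$$\sum_{W\text{ contains no }x}\Big(\frac t{1-t}\Big)^{|W|}=\frac1{(1-t)^{mn-n}}\sum_{j<m}\binom{n-1+j}{j}t^j .$$
Multiply both sides by $(1-t)^{mn}$, and let $t$ be the probability that a payoff exceeds a given number $r$. The left side becomes the probability that $\{o\mid u_A(o)>r\}$ contains no $x\in X$, that is, that the value is at most $r$. The right side becomes the probability that, in independent trials with success probability $t$, the $n$-th failure precedes the $m$-th success. This happens exactly when fewer than $m$ of the first $m+n-1$ trials succeed. $\Box$

Related laws for random matrix games appear in [Cov66] and [TD67].

## 4. Complete two-person schemes are triangulations

Identify $O$ with the vertex set of $\Delta^{m-1}\times\Delta^{n-1}$. All triangulations below use only these vertices. For a triangulation $\tau$, let $X_\tau$ be the set of mappings $A\to B$ whose graphs are vertex sets of simplices of $\tau$, not necessarily maximal ones. Define $Y_\tau$ in the same way for mappings $B\to A$.

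Consider a set of mappings $A\to B$ with exactly one member $x_d$ for each demand $d$. It is a *trianguloid* if the following conditions hold for every $c$ with $|c|=m+1$, where $S$ and $x^b$ are as in Section 2.

- **(T1)** For distinct $i,j\in S$, we have $(x^i)^{-1}(i)\subseteq(x^j)^{-1}(i)$.
- **(T2)** For distinct $i,j,h\in S$, if $(x^i)^{-1}(j)\ne(x^h)^{-1}(j)$, then $(x^i)^{-1}(h)=(x^j)^{-1}(h)$.

These are Definitions 3.1 and 3.5 of [GNP24], written in terms of mappings as in [Yao25, Definition 2.38]. We need three facts from [GNP24].

- **(F1)** Two simplices of a triangulation, viewed as bipartite graphs on $A\sqcup B$, cannot contain different matchings that cover the same vertices (Lemma 2.4).
- **(F2)** Each of $X_\tau$ and $Y_\tau$ contains exactly one mapping with each demand (Lemma 4.3).
- **(F3)** The correspondence $\tau\mapsto X_\tau$ is a bijection from triangulations to trianguloids (Theorem 3.6 and Lemma 5.3).

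Following [GK17], let $\Gamma(x,y)$ be the digraph on $A\sqcup B$ with the arcs $a\to x(a)$ and $b\to y(b)$. Its dicycles of length 2 are the deals.

**Proposition 6.** For every triangulation $\tau$, the pair $(X_\tau,Y_\tau)$ is a complete scheme, and all dicycles of its digraphs $\Gamma(x,y)$ have length 2.

*Proof.* Every vertex of $\Gamma(x,y)$ has an outgoing arc, so a dicycle exists. A dicycle of length at least 4 would split into two different matchings on the same vertices, one in $x$ and one in $y$. This contradicts (F1). Completeness follows from (F2). $\Box$

**Proposition 7.** In an extremal scheme, $X$ is a trianguloid.

*Proof.* By Proposition 3, the strategies $x_d$ are well defined. Fix $c$, and let $bb'$ be an edge of $H_c$. Comparing demands, we see that the passage from $x^b$ to $x^{b'}$ moves one item from the preimage of $b'$ to the preimage of $b$. All other preimages stay the same. The paths used below exist by Proposition 4.

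For (T1), take a simple path from $i$ to $j$ in $H_c$. Its first step enlarges the preimage of $i$, and the later steps do not change that preimage.

For (T2), take a simple path from $i$ to $h$. If the preimages of $j$ under $x^i$ and $x^h$ differ, the path must visit $j$. Its part from $i$ to $j$ avoids $h$, so the preimage of $h$ does not change along this part. $\Box$

**Theorem 3.** Let $(X,Y)$ be a scheme in which $X$ is complete. Then $|Y|\le\binom{m+n-1}{n}$, and the following are equivalent:

1. $Y$ is complete;
2. $|Y|=\binom{m+n-1}{n}$;
3. $(X,Y)=(X_\tau,Y_\tau)$ for a triangulation $\tau$ of $\Delta^{m-1}\times\Delta^{n-1}$.

The correspondence $\tau\mapsto(X_\tau,Y_\tau)$ is a bijection between triangulations and complete schemes.

*Proof.* Proposition 2 gives the bound and the implication $1\Rightarrow2$. Proposition 6 gives $3\Rightarrow1$.

Assume 2. By Proposition 7 and (F3), $X=X_\tau$ for a unique $\tau$. By Proposition 6, the pair $(X,\,Y\cup Y_\tau)$ is a scheme, so $|Y\cup Y_\tau|\le N$. Since $|Y|=|Y_\tau|=N$, we get $Y=Y_\tau$. This proves 3. The last assertion follows from the uniqueness of $\tau$ and Proposition 6. $\Box$

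**Remark 2.** The definition of a scheme allows long dicycles in $\Gamma(x,y)$, as long as there is also a deal. By Theorem 3 and Proposition 6, they never occur in a complete scheme. Thus the sequence of offers and counteroffers $a,\ x(a),\ y(x(a)),\dots$ settles on a deal from any starting item.

## 5. Bargaining of three or more persons

Let $k\ge3$, and let $A_1,\dots,A_k$ be finite sets with at least two items each. Indices are taken modulo $k$. Player $i$ owns $A_{i-1}$, receives an item of $A_i$, and has a non-empty set $X_i$ of strategies $x_i:A_{i-1}\to A_i$.

An outcome $o\in A_1\times\dots\times A_k$ is a *deal* if $x_i(o_{i-1})=o_i$ for all $i$. Deals correspond to the fixed points of the composition of all $k$ strategies, started at any place of the cycle. We call $(X_1,\dots,X_k)$ a *scheme* if every strategy profile has a deal. Game forms and completeness are defined as before.

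### 5.1. Completeness forces monotonicity

A weaker assumption will suffice. Call a set $X$ of mappings $A\to B$ *2-complete* if it realizes every demand with at most two non-zero coordinates. For distinct $b,b'\in B$, put
$$X^{bb'}=\{x^{-1}(b)\mid x\in X,\ x(A)\subseteq\{b,b'\}\}.$$
Thus, 2-completeness means that each family $X^{bb'}$ contains sets of all sizes $0,\dots,|A|$.

**Proposition 8.** If $(X,Y)$ is a two-person scheme and both sets are 2-complete, then every $X^{bb'}$ is a maximal chain of subsets of $A$.

*Proof.* Let $\mathcal F$ be a family of subsets of $A$ containing sets of all sizes. Call a pair $\{a,a'\}$ *tied* if no member of $\mathcal F$ contains exactly one of its items. Call it *free* if some member contains $a$ but not $a'$, and another contains $a'$ but not $a$. Let $t(\mathcal F)$ and $f(\mathcal F)$ be the numbers of tied and free pairs.

Regard $\mathcal F$ as a complete set of mappings $A\to\{b,b'\}$, each $U\in\mathcal F$ being the preimage of $b$. A mapping $y:\{b,b'\}\to A$ has no deal with $U$ exactly when $y(b)\notin U$ and $y(b')\in U$. So the mappings that have a deal with every member of $\mathcal F$ are the $m$ constants, two mappings onto each tied pair, none onto a free pair, and one onto each remaining pair. Their number is
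$$\binom{m+1}{2}+t(\mathcal F)-f(\mathcal F).$$
Proposition 2 with $n=2$ gives $t(\mathcal F)\le f(\mathcal F)$. In the case of equality we have an extremal scheme, and then $\mathcal F$ is a maximal chain by Proposition 7 and (T1).

If $\{a,a'\}$ is free in $X^{bb'}$, then no $y\in Y$ maps $\{b,b'\}$ onto $\{a,a'\}$. Hence $\{b,b'\}$ is tied in $Y^{aa'}$. The same holds with the players exchanged. Summing over unordered pairs, we obtain
$$\sum f(X^{bb'})\le\sum t(Y^{aa'})\le\sum f(Y^{aa'})\le\sum t(X^{bb'})\le\sum f(X^{bb'}).$$
All these are equalities, so $t(X^{bb'})=f(X^{bb'})$ for every pair $b,b'$. $\Box$

**Theorem 4.** Let $k\ge3$ and $|A_i|\ge2$ for all $i$. If all sets $X_i$ of a scheme are 2-complete, then the sets $A_i$ can be linearly ordered so that all strategies are monotone. If all $X_i$ are complete, then each of them consists of all monotone mappings.

*Proof.* First consider 2-complete sets $X$ of mappings $A\to B$ and $Z$ of mappings $B\to C$, where $|B|\ge2$. Let $ZX$ be the set of their compositions. For distinct $v,v'\in C$,
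$$X^{bb'}\subseteq(ZX)^{vv'}\quad\text{whenever some member of }Z\text{ sends }b\mapsto v\text{ and }b'\mapsto v'. \tag{2}$$
Such $b,b'$ exist for all $v,v'$, so $ZX$ is 2-complete.

It follows that $X_i$, together with the composition of the other $k-1$ sets, is a two-person scheme with both sets 2-complete. Since $k\ge3$, the same is true for $X_{i+1}X_i$ together with the composition of the other $k-2$ sets. By Proposition 8, all families $X_i^{bb'}$ and $(X_{i+1}X_i)^{vv'}$ are maximal chains.

For distinct $b,b'\in A_i$, let $<^{bb'}$ be the linear order on $A_{i-1}$ whose initial segments form $X_i^{bb'}$. Call such orders *induced*. Fix an induced order $<^{vv'}$ on $A_i$. If $b<^{vv'}b'$, then some member of $X_{i+1}$ sends $b\mapsto v$ and $b'\mapsto v'$. By (2) and the maximality of both chains, $X_i^{bb'}=(X_{i+1}X_i)^{vv'}$. So the order $<^{bb'}$ is the same for all pairs with $b<^{vv'}b'$.

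Start with any induced order $<_k$ on $A_k$ and apply this observation $k$ times. We obtain induced orders $<_{k-1},\dots,<_0$ on $A_{k-1},\dots,A_0=A_k$, such that $<^{bb'}$ equals $<_{i-1}$ whenever $b<_ib'$. In particular, for $i=1,\dots,k$:

> $(*)$ If $a<_{i-1}a'$ and $b<_ib'$, then some $x\in X_i$ has image $\{b,b'\}$ and sends $a\mapsto b$, $a'\mapsto b'$.

The orders $<_0$ and $<_k$ coincide. Otherwise, there are items with $a<_0a'$ and $a'<_ka$. By $(*)$, some composition $x_k\circ\dots\circ x_1$ has image $\{a,a'\}$ and swaps these two items. It has no fixed point, which is impossible in a scheme.

We now have one order on each set. Suppose that $x\in X_i$ is not monotone, say $a<a'$ and $x(a')<x(a)$. By $(*)$, the other players have strategies whose composition $\varphi:A_i\to A_{i-1}$ has image $\{a,a'\}$ and sends $x(a')\mapsto a$, $x(a)\mapsto a'$. Then $\varphi\circ x$ has no fixed point, again a contradiction.

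The last assertion holds because each demand belongs to exactly one monotone mapping. $\Box$

Conversely, monotone strategies form a scheme for any $k$, since a monotone mapping of a finite chain to itself has a fixed point.

### 5.2. No scheme containing the constant strategies is NS

One might hope to restore Nash-solvability by giving up completeness. This is impossible as long as each player may ask for a fixed item unconditionally.

**Theorem 5.** Let $k\ge3$ and $|A_i|\ge2$ for all $i$. There are utilities $u=(u_1,\dots,u_k)$ with the following property. For every scheme in which each $X_i$ contains all constant mappings, and for every game form $g$ of this scheme, the game $(g,u)$ has no NE in pure strategies.

*Proof.* Label two items of each $A_i$ by $0$ and $1$, and call the outcomes in $\{0,1\}^k$ *binary*. Call the pair of coordinates $(j,j+1)$ *link* $j$. In a binary outcome $o$, link $1$ is *good* if $o_1\ne o_2$, and a link $j\ne1$ is *good* if $o_j=o_{j+1}$. The other links are *bad*. By parity, at least one link is bad.

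Put $h_j(o)=1$ if link $j$ is good and $h_j(o)=0$ otherwise. On binary outcomes, define
$$u_i(o)=2h_i(o)-2h_{i+1}(o)+\delta_i(o),$$
where $\delta_1(o)=o_1$, $\delta_2(o)=1-o_1$, and $\delta_i=0$ for the remaining players. These values lie in $[-2,3]$. On a non-binary outcome, put $u_i(o)=-4$ if $o_i\notin\{0,1\}$, and $u_i(o)=4$ otherwise.

Suppose that $(x_1,\dots,x_k)$ is a NE with outcome $o$. If player $i$ switches to the constant $a$, the new profile has a unique deal. Its coordinates, starting from the $i$-th, are $a,\ x_{i+1}(a),\ x_{i+2}(x_{i+1}(a)),\dots$. So the result of this deviation does not depend on $g$.

The outcome $o$ is binary, since a player with $o_i\notin\{0,1\}$ would gain by switching to the constant $0$. Let $o^i$ be the outcome obtained when player $i$ switches to the constant $1-o_i$. It is also binary, since otherwise this player would get $4$. In particular, $x_{i+1}(1-o_i)\in\{0,1\}$.

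Call link $i$ *closed* if $x_{i+1}(1-o_i)=o_{i+1}$, and *open* otherwise. Then $o^i$ arises from $o$ by flipping the coordinates $i,i+1,\dots$ in turn, until a closed link is reached or all coordinates have been flipped. There are three cases, in which "good" and "bad" refer to $o$.

*All links are open.* Both $o^1$ and $o^2$ are obtained by flipping all coordinates. This preserves every $h_j$ and increases one of $\delta_1,\delta_2$. So player 1 or player 2 gains.

*Some closed link $j$ is bad.* Then $o^j$ differs from $o$ only in coordinate $j$. This raises $h_j$ and, since $k\ge3$, preserves $h_{j+1}$. Player $j$ gains at least $2-1>0$.

*Closed links exist, and all of them are good.* A bad link exists, and it must be open. Hence there is $j$ such that link $j-1$ is open and link $j$ is closed. Then $o^{j-1}$ differs from $o$ exactly in the coordinates $j-1$ and $j$. This preserves $h_{j-1}$ and, since $k\ge3$, lowers $h_j$. Player $j-1$ gains at least $2-1>0$.

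In every case some player gains, contrary to the assumption. $\Box$

## References

[AB07] F. Ardila and S. Billey, Flag arrangements and triangulations of products of simplices, *Adv. Math.* 214 (2007).

[AFL22] A. Almousa, G. Fløystad, and H. Lohne, Polarizations of powers of graded maximal ideals, *J. Pure Appl. Algebra* 226 (2022); arXiv:1912.03898.

[AGG12] M. Akian, S. Gaubert, and A. Guterman, Tropical polyhedra are equivalent to mean payoff games, *Internat. J. Algebra Comput.* 22 (2012).

[Cov66] T. M. Cover, The probability that a random game is unfair, *Ann. Math. Statist.* 37 (1966).

[DJS12] A. Dochtermann, M. Joswig, and R. Sanyal, Tropical types and associated cellular resolutions, *J. Algebra* 356 (2012); arXiv:1001.0237.

[DS04] M. Develin and B. Sturmfels, Tropical convexity, *Doc. Math.* 9 (2004).

[FGH17] G. Fløystad, B. M. Greve, and J. Herzog, Letterplace and co-letterplace ideals of posets, *J. Pure Appl. Algebra* 221 (2017).

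[GK17] V. Gurvich and G. Koshevoy, Monotone bargaining is Nash-solvable, arXiv:1711.00940.

[GN21] V. Gurvich and M. Naumova, Polynomial algorithms computing two lexicographically safe Nash equilibria in finite two-person games with tight game forms given by oracles, arXiv:2108.05469.

[GNP24] P. Galashin, G. Nenashev, and A. Postnikov, Trianguloids and triangulations of root polytopes, *J. Combin. Theory Ser. A* 201 (2024). Statement numbers refer to arXiv:1803.06239.

[Gur75] V. Gurvich, Solution of positional games in pure strategies, *USSR Comput. Math. Math. Phys.* 15 (1975).

[Gur88] V. Gurvich, Equilibrium in pure strategies, *Soviet Math. Dokl.* 38 (1989); Russian original 1988.

[HQS16] J. Herzog, A. A. Qureshi, and A. Shikama, Alexander duality for monomial ideals associated with isotone maps between posets, *J. Algebra Appl.* 15 (2016).

[Loh20] G. Loho, Abstract tropical linear programming, *Electron. J. Combin.* 27(2) (2020), P2.51.

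[LS20] G. Loho and B. Smith, Matching fields and lattice points of simplices, *Adv. Math.* 370 (2020); arXiv:1804.01595.

[TD67] D. R. Thomas and H. T. David, Game value distributions I, *Ann. Math. Statist.* 38 (1967), 242–250.

[Yao25] Y. Yao, Linkage axioms for generic tropical oriented matroids, arXiv:2506.11265.
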